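# Smoothed Analysis of Version Space Bisection with the Gaussian Kernel: No Missed Clusters in Fixed Dimension $d\ge 2$

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that bisects its version space spends its labels near the decision boundary it has already found, so it may stop without detecting a small cluster elsewhere. For the Gaussian kernel in any fixed dimension $d\ge2$, we show that a very small random perturbation of the target removes this failure. Suppose that $N$ points densely cover a cube, with $N$ large, and that labels are noiseless. Let the target be any kernel function of norm at most one plus $\sigma$ times a draw from the prior, where $\sigma\delta\ge\exp(-(\log N)^\beta)$ for an absolute $\beta>0$. With probability at least $1-\delta$, bisection started from one positive and one negative example, neither too close to the boundary, stops after $O(\log^{d+1}\frac{2}{\sigma\delta}\,\log^dN)$ labels. It has then found every cluster, and it errs only within distance $N^{-1/(4d)}$ of the boundary. For fixed $\sigma$ and small fixed $\delta$, the number of labels is optimal up to a factor $O((\log\log N)^{d-1})$. Without the perturbation, every learner needs $\Omega(N^{1/6})$ labels for the same guarantee. In dimension one, every learner needs $\Omega(\sigma^{-1/2})$.

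**Keywords:** active learning, version space, smoothed analysis, Gaussian kernel, factorization

## 1. Introduction

In interactive data exploration, a user supplies one relevant and one irrelevant example and then labels points chosen by the system. Di Palma et al. (2020) made Generalized Binary Search (GBS) over kernel classifiers fast enough for this task. With a Gaussian kernel on low-dimensional data, their algorithm reaches a high F-score after tens of labels.

The accompanying guarantee does not account for such fast convergence. It compares GBS with the best strategy for identifying all $N$ labels with certainty. Under the Gaussian kernel every labeling of $N$ distinct points is possible, so that strategy itself needs $N$ labels. A user stops much earlier, and needs to know two things: how soon the learner runs out of uncertain points, and whether it is right when it does.

In the worst case it is not right. A small positive cluster far from the known boundary can be found only by searching for it. This *missed cluster effect* (Schütze et al., 2006) affects every learner. We show that in dimension at least two it is non-generic in a strong sense. After a perturbation of size $\sigma$, the number of labels needed to find all clusters is polylogarithmic in $1/\sigma$, given a large enough pool. The perturbation can therefore be far smaller than the clusters, and the algorithm needs no exploration step. Two ideas lead to this result.

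**Rigidity of the Boundary.** A Gaussian kernel classifier is the sign of an entire function. Its boundary may have many real components, but after the perturbation they are connected through complex space. We prove a quantitative form of this statement: a kernel function that nearly vanishes at polylogarithmically many points of one component nearly vanishes on all of them.

**Convexity of the Version Space.** The version space is a convex cone, so it is closed under translation by any consistent hypothesis. This prevents the posterior from confidently placing a boundary where the target has none. The argument does not require the target to be drawn from the prior.

Our contributions are as follows.

1. *A convergence guarantee for kernel GBS* (Section 3). For smoothed targets in fixed dimension $d\ge2$, dense pools, and two seeds with a small margin, bisection stops after $\log^dN\cdot\operatorname{polylog}\frac1{\sigma\delta}$ labels and misses no cluster. We require $\sigma\delta\ge\exp(-(\log N)^\beta)$.
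2. *A rigidity theorem* (Section 4). We prove a polynomial lower bound for the Green function of a quantitatively nonsingular complex curve of Gaussian growth. The bound holds even when the curve has exponentially thin necks.
3. *A factorized guarantee* (Section 5). For smoothed subspace targets of dimensions $d_k\ge2$, the costs add across subspaces, whatever Boolean function combines their labels.
4. *Lower bounds* (Section 6). The exponent $d$ is optimal. Neither the perturbation nor the assumption $d\ge2$ can be dropped.

## 2. Related Work

We review three lines of work.

**Version Space Algorithms.** Earlier guarantees for bisection are of three kinds.

- *Competitive bounds* (Dasgupta, 2005; Golovin and Krause, 2011; Gonen et al., 2013; Di Palma et al., 2020) compare a greedy rule with an optimal strategy. They do not show that the optimum is small.
- *Geometric bounds* (Nowak, 2011; Mussmann and Liang, 2018) give a cost logarithmic in the number of hypotheses under neighborliness conditions. Here there are $2^N$ hypotheses.
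- *Information gain bounds* (Freund et al., 1997) give exponential convergence for Query-by-Committee on homogeneous halfspaces, for nearly uniform priors and data. Gilad-Bachrach et al. (2006) gave a kernel implementation, but data in a Gaussian feature space are far from uniform.

**Label Complexity.** Worst-case exponential savings require a finite star number (Hanneke and Yang, 2015), which excludes classes containing all small clusters. Membership queries do not help even for intervals; see Wang and Dughmi (2026). Positive results restrict the shape of the boundary (Castro and Nowak, 2008; Wang, 2011), pay for the inverse mass of the smallest cluster (Dasarathy et al., 2015), or allow target-dependent constants and give up a stopping rule (Balcan et al., 2010). Ben-Eliezer et al. (2022) ask whether average-case assumptions avoid the lower bounds for multivariate polynomial thresholds. We use the smoothed model of Spielman and Teng (2004). To our knowledge, no earlier bound for kernel classifiers combines a stopping rule with polylogarithmic dependence on the size of the smallest cluster.

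**Zero Sets of Entire Functions.** The idea that zero crossings determine an irreducible signal in two or more dimensions comes from signal processing (Curtis et al., 1987). Those uniqueness results need extremely accurate crossing positions (Zakhor and Oppenheim, 1990), whereas we need stability with polylogarithmically many bits. Our regularity condition is a weak form of the quantitative transversality of Donaldson (1996), who also deduced equidistribution of the zero set. Ancona and Gayet (2025) prove polynomial spectral gaps for random projective curves from bounds on systole and curvature. Our curves may have exponentially small systole, so we use a scale-invariant argument instead. We also borrow the volume construction of Weierstrass polydiscs from Binyamini and Novikov (2017), and the link between entropy and Gaussian small balls from Kuelbs and Li (1993).

## 3. Generalized Binary Search over the Gaussian Kernel

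In this section we state the main theorem and the two learning lemmas behind it. All proofs are in Appendix A.

### 3.1 Setting

Fix $d$ and a cube $\Omega=[-D,D]^d$. The kernel is $e^{-|x-y|^2/2}$; changing its bandwidth amounts to changing $D$. Constants $c,C>0$ depend only on $d$ and $D$ and may change between occurrences.

As in Di Palma et al. (2020), classifiers have a bias term. They are the signs of functions

$$h(x)=b+\sum_{\alpha\in\mathbb N^d}c_\alpha\frac{x^\alpha}{\sqrt{\alpha!}}\,e^{-x\cdot x/2}.$$

Let $\mathcal H$ be the Hilbert space with norm $\|h\|^2=b^2+\sum c_\alpha^2$. The prior $\pi$ makes all coefficients independent standard Gaussians. By rotation and scale invariance, it gives the same cut probabilities as their uniform prior on the unit ball.

The pool $\mathcal X$ is a fixed list of $N$ points of $\Omega$. We assume it is **dense**: every point of $\Omega$ lies within $\eta=N^{-1/(2d)}$ of $\mathcal X$. An independent sample from a density bounded below has this property with probability tending to one.

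**Definition 1 (Smoothed Target)** *A $\sigma$-smoothed target is $f=f_0+\sigma g$, where $\|f_0\|\le1$, $0<\sigma\le1$ and $g\sim\pi$. The label of $x$ is $\operatorname{sign}f(x)$.*

The learner knows neither $f_0$ nor $\sigma$. A labeled set $\mathcal L$ defines the version space $\mathcal V=\{h:yh(x)\ge0\text{ for all }(x,y)\in\mathcal L\}$ and the posterior $\nu=\pi(\cdot\mid\mathcal V)$. We write $p_{x,\pm}=\nu(\pm h(x)>0)$ for the cut probabilities and $m=\mathbb E_\nu h$ for the posterior mean.

**Definition 2 (Bisection Run)** *A labeled set is **settled** if $\min_\pm p_{x,\pm}\le1/4$ for all $x\in\mathcal X$. A **bisection run** starts from two labeled seeds, queries only pool points with $\min_\pm p_{x,\pm}\ge1/8$, and stops only at a settled set.*

GBS, stopped at the first settled set, is a bisection run. Estimates of the cut probabilities accurate to $1/16$ also suffice: query the most balanced point while its estimated balance is at least $3/16$.

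### 3.2 Main Result

Let $\beta>0$ be the absolute constant fixed in Appendix A.1, and put

$$\tau=\exp\!\big(-(\log N)^\beta\big),\qquad \varepsilon=N^{-1/(3d)}.$$

**Theorem 3** *Let $d\ge2$ and $N\ge N_0(d,D)$, and let $\mathcal X$ be dense. Let $f$ be a $\sigma$-smoothed target, and let $\delta\in(0,1)$ satisfy $\sigma\delta\ge\tau$. With probability at least $1-\delta$, the following hold simultaneously for all seeds $x_\pm\in\mathcal X$ with $\pm f(x_\pm)\ge\tau$.*

1. *Every bisection run asks for at most $C\log^{d+1}\frac{2}{\sigma\delta}\,\log^dN$ labels.*
2. *For every settled labeled subset of the pool containing the seeds,*
$$\operatorname{sign}m(x)=\operatorname{sign}f(x)\quad\text{for all }x\in\Omega\text{ with }|f(x)|\ge\varepsilon,\tag{1}$$
*and the majority vote agrees with $\operatorname{sign}m$ on the pool.*

By a *cluster* we mean a connected component of $\{x\in\Omega:f(x)\ne0\}$.

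**Corollary 4** *Under the same assumptions, with probability at least $1-2\delta$, every such run ends as follows. Each cluster contains a correctly classified pool point. All errors lie within $N^{-1/(4d)}$ of $\{x\in\mathbb R^d:f(x)=0\}$. The error rate on the pool is at most $N^{-1/(4d)}$, and the F-score is at least $1-N^{-1/(4d)}/\mu$, where $\mu$ is the fraction of positive points.*

For instance, let $f_0$ be a normalized product of quadratics and a Gaussian, positive on a few well-separated balls of radius $w$. With high probability, a perturbation of size $w^3$ barely moves these balls. Once $\log N$ is a suitable power of $\log(1/w)$, the learner locates all of them from a seed in one, using $\operatorname{polylog}(1/w)$ labels. A search would use about $w^{-d}$. The pool in this example has size quasi-polynomial in $1/w$.

### 3.3 Counting the Labels

Each query removes at least an eighth of the version space. To count queries, it is therefore enough to bound the prior mass of the true labeling.

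**Lemma 5** *Under the assumptions of Theorem 3, the following holds with probability at least $1-\delta/2$. There is $u\in\mathcal H$ with $\|u\|^2\le C\log^dN$, with $|u-f|\le N^{-3}$ on $\Omega$, and with the signs of $f$ on $\mathcal X$. Moreover,*

$$\pi\big(\operatorname{sign}h=\operatorname{sign}f\text{ on }\mathcal X\big)\ge\exp\!\Big(-C\log^{d+1}\tfrac{2}{\sigma\delta}\,\log^dN\Big).$$

Approximating $f$ on all of $\Omega$ would cost almost one more factor of $\log N$. The proof avoids this by requiring high precision only along the boundary.

### 3.4 Settled Version Spaces

The next lemma says that the mean of a settled posterior vanishes only where every consistent hypothesis of moderate norm is small.

**Lemma 6** *Let the labeled set be settled and put $H=1+\log(1/\pi(\mathcal V))$. Then $\|m\|\le2\sqrt H$, and the majority vote is $\operatorname{sign}m$ on $\mathcal X$. For all $u\in\mathcal H\cap\mathcal V$ and $x\in\Omega$,*

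$$|u(x)|\le CH\|u\|\,\big(|m(x)|+\eta\big).$$

Thus $m$ has no false boundary. It remains to show that it omits no true boundary.

## 4. Rigidity of the Decision Boundary

We now pass to complex arguments. Let $B(p,r)$ denote a ball in $\mathbb C^j$, let $B(r)=B(0,r)$, and write $z\cdot z=\sum z_i^2$. For an affine subspace $E\subset\mathbb R^d$ meeting $\Omega$, fix an isometry $\iota:\mathbb R^j\to E$ with $\iota(0)\in\Omega$. Extend it to $\mathbb C^j$ and set

$$h^E(z)=h(\iota(z))\,e^{z\cdot z/2}.$$

For $h\in\mathcal H$, the Cauchy–Schwarz inequality gives

$$|h^E(z)|\le\sqrt2\,\|h\|\,e^{|z|^2/2}.\tag{2}$$

**Definition 7 (Regularity)** *An entire function $F$ on $\mathbb C^j$ is $(L,R)$-regular if, for $|z|\le R$,*

$$|F(z)|\le e^{L+|z|^2/2}\qquad\text{and}\qquad|F(z)|+|\nabla F(z)|\ge e^{-L+|z|^2/2}.$$

The number $L$ plays the role of the logarithm of a condition number. Smoothing makes it small.

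**Lemma 8** *Let $f$ be a $\sigma$-smoothed target. Fix $E$, $R\ge1$ and $L\ge C\log(2R/\sigma)$. Then $f^E$ is $(L,R)$-regular with probability at least $1-e^{-cL}$.*

The rest of this section is deterministic, and its constants are absolute. Let $F$ be entire on $\mathbb C^2$, and give the curve $Z=\{F=0\}$ its induced metric. Regularity allows $Z$ to have necks of width $e^{-cL}$. Each such neck has conformal modulus only $O(L)$, which suggests the following bound.

**Lemma 9** *Let $L$ be large and let $F$ be $(2L,8L)$-regular. For Lipschitz $\psi:Z\to\mathbb R$ with mean $\bar\psi$ over $Z\cap B(L)$,*

$$\int_{Z\cap B(L)}|\psi-\bar\psi|^2\le L^C\int_{Z\cap B(5L)}|\nabla\psi|^2.$$

A direct Harnack argument from this inequality would lose a factor exponential in a power of $L$. We avoid that loss by a homogenization argument: at a polynomially larger scale, the Laplacian of $Z$ behaves like that of $\mathbb R^4$.

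**Theorem 10 (Green Function)** *There is an absolute $a\ge2$ such that the following holds for all large $L$. Let $R\in[L^a,2L^a]$, let $F$ be $(L,2R)$-regular, and suppose $Z$ is transverse to $\partial B(R)$. Then the Dirichlet Green function of $Z\cap B(R)$ satisfies*

$$G(x,y)\ge cR^{-2}\qquad\text{for all }x,y\in Z\cap B(L).$$

**Theorem 11 (Rigidity)** *Let $L$ be large, let $S=L^a$, and let $F$ be $(L,4S)$-regular. Let $M$ be entire with $|M(z)|\le e^{L+|z|^2/2}$. Suppose $|M|\le e^{-S^6}$ at $\lceil S^5\rceil$ points of $Z\cap B(L)$ whose mutual distances are at least $e^{-L}$. Then $|M|\le e^{-S}$ on all of $Z\cap B(L)$.*

We apply this theorem on planes through the seeds, with $F$ the target and $M$ the posterior mean.

## 5. Factorized Version Spaces

In the factorized setting of Di Palma et al. (2020), a point $x$ has projections $x^1,\dots,x^K$. A query returns every label $\operatorname{sign}f^k(x^k)$, and a known Boolean function combines them. Under the product prior, their greedy strategy maximizes $1-\prod_k(1-2p^k_{x,+}p^k_{x,-})$, and their squared-loss strategy maximizes $\sum_k2p^k_{x,+}p^k_{x,-}$.

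**Theorem 12** *Suppose each subspace, with its projected pool, smoothed target and seeds, satisfies the assumptions of Theorem 3 in dimension $d_k\ge2$. Run either strategy until all subspaces are settled. With probability at least $1-K\delta$, it makes at most*

$$\sum_{k=1}^KC_k\log^{d_k+1}\tfrac2{\sigma\delta}\,\log^{d_k}N$$

*queries, where $C_k$ depends only on the $k$-th cube. The combined majority votes are then correct at every pool point with $|f^k(x^k)|\ge N^{-1/(3d_k)}$ for all $k$.*

The exponent of $\log N$ is thus the largest subspace dimension, however many attributes there are in total.

## 6. Lower Bounds

Say that a learner *succeeds* if its output agrees with $\operatorname{sign}f$ at every $x\in\Omega$ with $|f(x)|\ge\varepsilon$, as in (1). Learners in this section may be randomized and may query anywhere in $\Omega$.

**Theorem 13** *Fix $d\ge2$, $f_0$ and $\sigma$. Give a learner two labeled pool points, chosen with knowledge of $f$, and at most $c\log^dN/(\log\log N)^{d-1}$ queries. The probability that $f$ takes both signs on $\Omega$ and the learner succeeds tends to zero as $N\to\infty$.*

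**Theorem 14** *Let $D=1$, let $N$ be large, and let the seeds be the pool points nearest to $(\pm\frac14,0,\dots,0)$. Consider either of the following cases.*

1. *We have $d=1$ and $N^{-1/3}\le\sigma\le c$, and the learner makes at most $c\sigma^{-1/2}$ queries.*
2. *The dimension is arbitrary, $\sigma=0$, and the learner makes at most $cN^{1/6}$ queries.*

*Then there is $f_0$ with $\|f_0\|\le1$ such that, with probability at least $3/4$, the seeds satisfy $\pm f(x_\pm)\ge c$ and the learner fails.*

For small perturbations, learning on a line can therefore take far more labels than learning in a plane.

## 7. Conclusion

For smoothed Gaussian kernel targets in fixed dimension $d\ge2$, on dense pools, version space bisection from two suitable seeds stops after a nearly optimal number of labels. The absence of balanced points is then a valid stopping rule, because locating one piece of the boundary precisely reveals all the others.

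The results are asymptotic. We have not optimized $\beta$ or $N_0$, and the proofs give no useful numbers at practical pool sizes. Label noise, the remaining power of $\log\log N$, and perturbations smaller than $\tau$ are left open.

## Appendix A. Proofs

Functions $h\in\mathcal H$ are $\|h\|$-Lipschitz on $\mathbb R^d$, with second derivatives bounded by $C\|h\|$. We also use the following standard facts, with $L$ large. See Chirka (1989) for the complex analysis and Bogachev (1998) for Gaussian measures.

**(F1) Recentering.** Put $F_p(z)=F(p+z)e^{-z\cdot\bar p-|p|^2/2}$. Then $|F_p(z)|e^{-|z|^2/2}=|F(p+z)|e^{-|p+z|^2/2}$. If $F$ is $(L,R)$-regular and $\log(1+R)\le L$, then $F_p$ is $(2L,R-|p|)$-regular.

**(F2) Nearby zeros.** Let $u$ be holomorphic with $|u|\le e^L$ on $B(z,1)$ and $|u(z)|+|\nabla u(z)|\ge e^{-L}$. If $|u(z)|\le e^{-5L}$, then $u$ has a zero within $4e^L|u(z)|$ of $z$, which can be taken real if $z$ and $u$ are real. Moreover, the zeros in $B(z,e^{-3L})$ lie on one connected graph of zeros inside $B(z,1)$. This is the implicit function theorem: by Cauchy's estimates, $\nabla u$ varies by at most $|\nabla u(z)|/10$ on $B(z,10e^{-3L})$.

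**(F3) Logarithmic integrals.** If $|u|\le e^L$ on $B(z,4)$ and $|u(z)|+|\nabla u(z)|\ge e^{-L}$, then $\int_{B(z,1)}|\log|u||\le CL$. Indeed, $|u|\ge ce^{-L}$ at some point of $B(z,1)$, and the sub-mean inequality applies on the ball of radius $2$ around that point.

**(F4) Poincaré–Lelong formula.** Suppose $\nabla u\neq0$ on $Z=\{u=0\}\subset\mathbb C^j$, and let $\mathbf n$ be the unit normal. Let $\Delta_e$ be the Laplacian along the complex line of a unit vector $e$. For smooth compactly supported $\chi$,
$$\int\log|u|\,\Delta_e\chi=2\pi\int_Z\chi\,|\langle e,\mathbf n\rangle|^2.$$
Also, $r^{2-2j}\operatorname{vol}(Z\cap B(z,r))$ is nondecreasing in $r$, and is at least $c$ when $z\in Z$.

**(F5) Gaussian translations.** For $u\in\mathcal H$, let $\ell_u(h)$ be the inner product of the coefficient sequences of $u$ and $h$. Then $\pi(Y+u)=\int_Ye^{-\ell_u-\|u\|^2/2}d\pi$. Hence $\pi(Y+u)\ge e^{-\|u\|^2/2}\pi(Y)$ for symmetric $Y$. If $Y$ is also convex, no translate of $Y$ has larger measure than $Y$ (Anderson's inequality).

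We record one consequence. Let $F$ be $(L,R)$-regular on $\mathbb C^2$ with $\log(1+R)\le L$, and let $U=\log|F|-|z|^2/2$. By (F1) and (F3), $|U|$ has integral at most $CL$ on each unit ball centered in $B(R-4)$. Let $\mathbf t$ be the unit tangent of $Z$. For a smooth Hermitian matrix function $A$ compactly supported in $B(R-5)$,

$$\Big|\int_Z\sum_{j,k}A_{jk}\mathbf t_j\bar{\mathbf t}_k-\frac1\pi\int\operatorname{tr}A\Big|\le C\int|U|\,|\nabla^2A|.\tag{3}$$

To see this, expand $A$ in four fixed rank-one projections. Then apply (F4), using $|\langle e,\mathbf t\rangle|=|\langle e^\perp,\mathbf n\rangle|$ and $\Delta_{e^\perp}|z|^2/2=2$. Taking $A$ to be a cutoff times the identity, and using monotonicity for $r<1$, we get

$$cr^4-CLr^2\le\operatorname{area}(Z\cap B(p,r))\le C(r^4+Lr^2)\tag{4}$$

whenever $|p|+1.1r+7\le R$.

### A.1 Proof of Theorem 3

We use Lemmas 5, 6 and 8 and Theorem 11, which are proved independently below. Set $\beta=1/(7a)$ and $\lambda=(\log N)^\beta$, so that $\sigma,\delta\ge e^{-\lambda}$.

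Work on the event of Lemma 5. Each query multiplies $\pi(\mathcal V)$ by at most $7/8$, and $\mathcal V$ always contains every function with the signs of $f$ on $\mathcal X$. This proves part 1.

Now fix a settled set containing the seeds. Lemma 6 gives the statement on the majority vote. Applied to the function $u$ of Lemma 5, it also gives $A=(\log N)^C$ such that

$$\|m\|\le A,\qquad|f(x)|\le A(|m(x)|+\eta)\quad\text{on }\Omega.\tag{5}$$

*Step 1: a regularity event.* Let $L_1=C_1\lambda$ with $C_1$ large. By Lemma 8, with probability at least $1-e^{-2\lambda}$, the function $f^E$ is $(L_1,2D\sqrt d+2)$-regular for the affine span $E$ of every face of $\Omega$, including $\Omega$ itself and its vertices. Put $\kappa=e^{-2L_1}\le\tau$. The first two derivatives of $f$ are then at most $1/\kappa$ on $\Omega$. A positive local maximum of $|f|$ on $\Omega$ is a critical point on some face, so its value is at least $\kappa$.

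Partition $\Omega$ into congruent cubes of diameter between $\kappa^2/8$ and $\kappa^2/2$, and let $\mathcal N$ be the set of their centers. Each cube contains the ball of radius $\kappa^3$ about its center. If $|f|\ge\kappa$ somewhere in a cube, then $|f|\ge\kappa/2$ throughout it.

Take the line through each pair of points of $\mathcal N$, and fix a plane through each triple, repetitions allowed. There are at most $e^{C\lambda}$ such subspaces. Let $L=C_2\lambda$, with $C_2\ge7C_1$ large, and let $S=L^a$. By Lemma 8, with probability at least $1-e^{-2\lambda}$, the function $f^E$ is $(L,4S)$-regular on all of them. These events do not depend on the seeds or the labeled set. Together with the event of Lemma 5, they have probability at least $1-\delta$.

*Step 2: reduction to $\mathcal N$.* Let $\Omega^*=\{x\in\Omega:|f(x)|>A\eta\}$. Since $A\eta<\varepsilon$, it suffices to prove $fm>0$ on $\Omega^*$. By (5), the sign of $fm$ is constant on each component of $\Omega^*$. Each component contains a local maximum of $|f|$, and hence a point $w\in\mathcal N$ with $|f(w)|\ge\kappa/2$. Fix such a $w$.

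The seeds are labeled, so $m(x_+)>0>m(x_-)$. Let $w_\pm$ be the centers of their cubes. These cubes lie in $\Omega^*$, so $f$ and $m$ are both positive on the first and both negative on the second. We may assume $w\ne w_+$. Let $\Pi$ be the chosen plane through $w_+,w_-,w$.

*Step 3: $m$ is small on the whole boundary in $\Pi$.* Let $n=\lceil S^5\rceil$. Take $n$ translates of $[w_+,w_-]$ in $\Pi$, spaced $\kappa^3/n$ apart in the perpendicular direction, with endpoints in the two cubes. Each contains a zero of $m$, at which $|f|\le A\eta$ by (5).

By (F2), within $\eta^{3/4}$ of each such zero there is a real zero of $f$ in $\Pi$. These $n$ zeros of $f$ are at least $\kappa^3/(2n)\ge e^{-L}$ apart. At each of them $|m^\Pi|\le CA\eta^{3/4}\le e^{-S^6}$, because $S^6=O((\log N)^{6/7})$. By (2), Theorem 11 applies with $F=f^\Pi$ and $M=m^\Pi$. It gives

$$|m|\le e^{-S}\quad\text{on }\{f=0\}\cap\Pi\cap\Omega.\tag{6}$$

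*Step 4: $m$ changes sign whenever $f$ does.* Parametrize $[w_+,w]$ by arc length. At a zero $z$ of $f$ on this segment, regularity on the line gives $|f'(z)|\ge e^{-L}$. Also $|f''|\le e^L$, so the zeros are at least $e^{-2L}$ apart. They are at least $\kappa^2/2$ from the endpoints.

Let $t=e^{-5L}$. The values $f(z\pm t)$ have opposite signs and modulus at least $e^{-6L}/2$. By (5), $|m(z\pm t)|\ge e^{-7L}$. By (6) and Taylor's formula,

$$|m(z+t)+m(z-t)|\le2e^{-S}+CAt^2<e^{-7L}.$$

So the values $m(z\pm t)$ also have opposite signs. By (F2) on the line, every point of the segment outside the intervals $(z-t,z+t)$ belongs to $\Omega^*$. Hence $fm$ has the same sign at $w$ as at $w_+$, where it is positive. ∎

### A.2 Proof of Corollary 4

Each cluster contains a local maximum of $|f|$, where $|f|\ge\kappa$. The nearest pool point lies in the same cluster and has $|f|\ge\kappa-\eta/\kappa>\varepsilon$, so it is classified correctly.

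At an error, $|f|<\varepsilon$. By (F2) there is a real zero of $f$ within $e^{C\lambda}\varepsilon\le N^{-1/(4d)}$.

Finally, $\mathbb P(|f(x)|<\varepsilon)\le\varepsilon/\sigma$ for each $x$. By Markov's inequality, the fraction of such pool points exceeds $N^{-1/(4d)}$ with probability at most $N^{-1/(12d)}/\sigma\le\delta$. One minus the F-score is at most the error rate divided by $\mu$ (Di Palma et al., 2020, Theorem 15). ∎

### A.3 Proof of Lemma 5

Let $u$ be $f_0$ plus $\sigma$ times the part of $g$ consisting of the bias and the terms with $|\alpha|\le k=\lceil\log N\rceil$. The discarded part has expected supremum on $\Omega$ at most $\sum_{|\alpha|>k}D^{|\alpha|}/\sqrt{\alpha!}\le N^{-4}$. Markov's inequality and a chi-squared tail bound give $|u-f|\le N^{-3}$ and $\|u\|^2\le Ck^d$, except with probability $2/N$. Also, $|f|\ge N^{-2}$ on $\mathcal X$ except with probability $1/(N\sigma)$.

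Let $L=C\log\frac2{\sigma\delta}$, and note that $L^4\le\log N$. By Lemma 8, except with probability $\delta/4$, we have $|f|\le e^L$ and $|f|+|\nabla f|\ge e^{-L}$ on the complex ball $B(D\sqrt d+10)$. Assume all these events, and put

$$Y=\{h:|h|\le|f|/2+N^{-3}\text{ on }\mathcal X\}.$$

Every function in $u+Y$ has the signs of $f$ on $\mathcal X$. By (F5), it suffices to show $\log(1/\pi(Y))\le CL^{d+1}\log^dN$.

Let $\mathcal B$ be the set of $h$ bounded by $C$ on that complex ball, with $C$ chosen so that $\pi(\mathcal B)\ge1/2$. We will partition $\mathcal B$ into $\exp(CL^{d+1}\log^dN)$ classes such that differences within a class lie in $Y$. Then $\mathcal B$ is covered by that many translates of $Y$, and Anderson's inequality completes the proof.

*A polydisc at each point.* Fix $x_0\in\Omega$ and let $Z=\{f=0\}\subset\mathbb C^d$. By (F3) and (F4), $Z\cap B(x_0,3)$ has volume at most $CL$. For small $r$, the lower bound in (F4) shows that $Z\cap B(x_0,2)$ is covered by $CLr^{2-2d}$ balls of radius $r$. Thus the $2r$-neighborhood of $Z$ in $B(x_0,1)$ has volume at most $CLr^2$.

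Call $v\in B(1)$ bad if the circle $\{x_0+e^{i\theta}v\}$ comes within $r$ of $Z$. Such a circle stays in the $2r$-neighborhood for an interval of $\theta$ of length $2r$. By Fubini's theorem, the bad vectors have volume at most $CLr$. For $r=c/L$, some $v$ with $|v|\ge1/2$ is therefore not bad.

Use coordinates $x_0+z'+tv$ with $z'\perp v$, $|z'|\le r/4$ and $|t|\le1$. When $|t|\ge1-r/4$, the distance to $Z$ is at least $r/2$, so $|f|\ge e^{-5L}$ by (F2). By Jensen's formula centered at $t=1$, the number $j$ of zeros of $f(z',\cdot)$ in the unit disc is at most $CL$. This number does not depend on $z'$.

*Division.* Let $W(z',t)$ be the monic polynomial in $t$ with these zeros. Its coefficients are holomorphic in $z'$ and bounded by $2^j$, and $|W|\ge(r/4)^j$ on $|t|=1$. For $h\in\mathcal B$, Weierstrass division gives $h=qf+\rho$, with $q$ holomorphic and

$$\rho(z',t)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{h(z',\zeta)}{W(z',\zeta)}\,\frac{W(z',\zeta)-W(z',t)}{\zeta-t}\,d\zeta=\sum_{l<j}\rho_l(z')t^l.$$

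The formula gives $|\rho_l|\le e^{L^2}$. The maximum principle in $t$ then gives $|q|\le e^{2L^2}$.

*Counting.* Consider holomorphic functions of $s$ variables bounded by $e^{2L^2}$ on a product of balls. On the domain of half the size, they have an $\epsilon$-net of log-cardinality at most $C(L^2+\log(1/\epsilon))^{s+1}$. To obtain it, truncate the Taylor series at degree $C(L^2+\log(1/\epsilon))$ and take a net in the resulting finite-dimensional space.

Record $q$ to accuracy $1/4$ and each $\rho_l$ to accuracy $N^{-3}/(2j)$. The logarithm of the number of records is at most $CL^{2d+2}+CL\log^dN\le CL\log^dN$. Two functions with the same record differ by at most $|f|/2+N^{-3}$ within distance $r/8$ of $x_0$. Since $CL^d$ such balls cover $\Omega$, combining their records gives the partition. ∎

### A.4 Proof of Lemma 6

If $\|u\|=1$, then $\mathbb E_\pi e^{\ell_u^2/4}=\sqrt2$. Jensen's inequality gives $\mathbb E_\nu\ell_u^2\le4H$. Hence $m\in\mathcal H$ and $\|m\|\le2\sqrt H$.

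Fix $x\in\mathcal X$ and let $s^2=\mathbb E_\nu h(x)^2$. Under $\nu$, the variable $h(x)$ is log-concave, being a marginal of a Gaussian restricted to a convex set. A log-concave variable falls on each side of its mean with probability at least $1/e$, and its density is at most the inverse of its standard deviation (Lovász and Vempala, 2007). One side of zero has probability at most $1/4$. So $m(x)$ lies on the other side, and the standard deviation is at most $|m(x)|/(1/e-1/4)$. This proves the claim on the majority vote and gives $s\le9|m(x)|$.

Now let $u\in\mathcal V$ have norm one, and put $t=1/(4\sqrt H)$. By Chebyshev's inequality, the set

$$Y=\{h\in\mathcal V:|h(x)|\le2s,\ |\ell_u(h)|\le4\sqrt H\}$$

has $\nu(Y)\ge1/2$. Since $\mathcal V$ is a convex cone, $Y+tu\subset\mathcal V$. By (F5), $\nu(Y+tu)\ge\frac12e^{-1-1/32}>1/9$. On the other hand, $\nu(|h(x)|>3s)\le1/9$. So some $h\in Y$ has $|h(x)+tu(x)|\le3s$, and therefore

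$$|u(x)|\le5s/t\le180\sqrt H\,|m(x)|.$$

Density of the pool and the Lipschitz bounds on $u$ and $m$ give the stated inequality on $\Omega$. ∎

### A.5 Proof of Lemma 8

Let $j=\dim E$. For $j=0$ the claim concerns a single Gaussian variable and is immediate, so assume $j\ge1$. The prior is invariant under isometries. Hence $F=f^E$ has the law of $f_0^E+\sigma be^{z\cdot z/2}+\sigma\Xi$, where $\Xi=\sum\xi_\alpha z^\alpha/\sqrt{\alpha!}$ and $b,\xi_\alpha$ are independent real standard Gaussians.

Let $Q=e^{c_1L}$, with $c_1$ small and fixed at the end. The hypothesis on $L$ makes $R/\sigma$ smaller than any prescribed positive power of $Q$.

*Growth.* We have $\mathbb E|\Xi(z)|^2e^{-|z|^2}=1$. The sub-mean inequality for recentered functions gives

$$\mathbb E\sup_{|z|\le R+3}|\Xi(z)|^2e^{-|z|^2}\le CR^{2j}.$$

With (2), it follows that $|F|\le Qe^{|z|^2/2}$ on $B(R+3)$, except with probability $1/Q$. On this event, Cauchy's estimates for $F_p$ show that

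$$J_F(z)=e^{-|z|^2/2}\big(F(z),\nabla F(z)\big)$$

is $Q^2$-Lipschitz on $B(R+1)$. It remains to show $|J_F|>e^{-L}$.

*Covariance.* Consider the Fock space with orthonormal basis $z^\alpha/\sqrt{\alpha!}$, on which recentering is unitary. Suppose every unit vector equals $J_h(z)$ for some $h$ with real coefficients and Fock norm at most $T$. Then, by Cauchy–Schwarz, the real covariance matrix of $J_F(z)$ is at least $(\sigma/T)^2I$.

For real $z$, take $h(w)=P(w)e^{w\cdot z-|z|^2/2}$ with $P$ real affine. This gives $T\le CR$ on $\mathbb R^{j+1}$.

For $|\operatorname{Im}z|\ge y$, where $y\le1$, take the affine function $l(w)=\langle w-\bar z,z-\bar z\rangle/|z-\bar z|^2$. It satisfies $l(z)=1$ and $l(\bar z)=0$. With $P$ affine, the function

$$h_1(w)=P(w)\,l(w)^2\,e^{w\cdot\bar z-|z|^2/2}$$

can be given any unit value of $J_{h_1}(z)$, with norm at most $CR/y^3$. The function $h_1(w)+\overline{h_1(\bar w)}$ has real coefficients and the same value and gradient at $z$. This gives $T\le CR/y^3$ on $\mathbb C^{j+1}$.

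*Union bound.* Set $t=e^{-L}$ and $y=t^{1/(6j+6)}$. If $|J_F(z)|\le t$ with $|\operatorname{Im}z|\le y$, then $|J_F|\le3Q^2y$ at a point of a fixed real $y$-net. This has probability at most $Q^Cy^{-j}y^{j+1}=Q^Cy$.

In the region $|\operatorname{Im}z|\ge y$, use a $t$-net contained in that region. The probability there is at most $Q^Ct^{-2j}(t/y^3)^{2j+2}=Q^Ct$. For small $c_1$, the three failure probabilities sum to at most $e^{-cL}$. ∎

### A.6 Proof of Lemma 9

*Step 1: $Z\cap B(L)$ lies in one component of $Z\cap B(4L)$.* Let $T=e^{L^2}$, so that $|F|<T$ on $B(L)$. The set $\Sigma$ of critical values of $F$ on $\overline{B(5L)}$ is finite, because $F$ is locally constant on its analytic critical set. By regularity, $0\notin\Sigma$. The set $W=B(L)\setminus F^{-1}(\Sigma)$ is connected, being the complement of a proper analytic subset.

For $z\in W$, choose a path $\gamma$ from $F(z)$ to $0$ in $\{|\zeta|<T\}\setminus\Sigma$, of length less than $2T$. Transport the fiber $\{F=F(z)\}\cap B(3L)$ by the equation

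$$\dot w=\dot\gamma\;\overline{\nabla F(w)}\big/|\nabla F(w)|^2,$$

along which $F(w)=\gamma$. In the shell $2L\le|w|\le5L$, regularity and $|F|<T$ give $|\nabla F|\ge e^{1.9L^2}$. A trajectory therefore travels at most $2e^{-0.9L^2}$ inside the shell. So the flow stays in $B(4L)$, exists along all of $\gamma$, and ends in $Z$. Let $\mathcal C(z)$ be the component of $Z\cap B(4L)$ that contains the image of $z$.

This component does not depend on $\gamma$. Indeed, the component of $z$ in its fiber contains a point $z'$ with $2L<|z'|<3L$, since $\mathbb C^2$ contains no compact complex curve. The images of $z$ and $z'$ lie in the same component. Whatever the path, the image of $z'$ is within $2e^{-0.9L^2}$ of $z'$. Since $|F_{z'}(0)|\le e^{-L^2}$, (F1) and (F2) place all zeros that close to $z'$ in one component.

By continuous dependence of the flow, $\mathcal C$ is locally constant on $W$, and hence constant. For $z\in Z\cap B(L)$, the constant path shows $z\in\mathcal C(z)$. This proves the claim.

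*Step 2: an energy bound.* On $Z$, let $\vartheta$ be the norm of the derivative of $\nabla F$ in a unit tangent direction, divided by $|\nabla F|$. The function $\omega=\log|\nabla F|^2$ is subharmonic on $Z$ and satisfies

$$\Delta_Z\omega+|\nabla\omega|^2=4\vartheta^2.$$

On $Z\cap B(7L)$ we have $|\omega|\le CL^2$ and $\vartheta\le e^{CL^2}$. Take a cutoff $\chi$ equal to one on $B(5L)$, supported in $B(6L)$, with bounded first and second derivatives. Since $Z$ is minimal, $|\Delta_Z(\chi^2)|\le C$. Integration by parts gives $\int\chi^2\Delta_Z\omega=\int\omega\,\Delta_Z(\chi^2)$. Caccioppoli's inequality gives $\int\chi^2|\nabla\omega|^2\le4\int(\omega+CL^2)^2|\nabla\chi|^2$. By (4),

$$\int_{Z\cap B(5L)}\vartheta^2\le L^C.\tag{7}$$

*Step 3: a cover by $L^C$ discs.* Let $\operatorname{dist}$ be the intrinsic distance on $Z$, and let $\mathbb D(z,r)$ denote an intrinsic ball. Define

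$$\rho(z)=\min_{w\in Z\cap\overline{B(6L)}}\Big[\min\Big(1,\frac1{100\,\vartheta(w)}\Big)+\operatorname{dist}(z,w)\Big].$$

On $Z\cap B(6L)$, this function is 1-Lipschitz, satisfies $e^{-CL^2}\le\rho\le1$, and obeys $\vartheta\le1/(100\rho)$.

For $z\in Z\cap B(5L)$, the vector $\nabla F$ changes by a relative amount at most $e^{1/100}-1$ on $\mathbb D(z,\rho(z)/2)$. Lifting from the tangent line at $z$, we obtain a holomorphic graph $\Gamma(z)\subset Z$ of slope at most $1/50$ over the disc of radius $\rho(z)/3$. It contains $\mathbb D(z,\rho(z)/3)$.

Suppose $z\in B(4L)$ and $\rho(z)<1$, and let $w$ attain the minimum. The Lipschitz property forces $\rho(w)=1/(100\vartheta(w))$. Apply the sub-mean inequality to the holomorphic derivative of $\nabla F$ on $\Gamma(w)\subset B(z,2\rho(z))$. It yields

$$\int_{Z\cap B(z,2\rho(z))}\vartheta^2\ge c\,\rho(w)^2\vartheta(w)^2\ge c.\tag{8}$$

Choose a maximal family $z_i\in Z\cap B(4L)$ such that the discs $\mathbb D(z_i,\rho_i/100)$ are disjoint, where $\rho_i=\rho(z_i)$. The discs $\mathbb D_i=\mathbb D(z_i,\rho_i/40)$ then cover $Z\cap B(4L)$.

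By (4), at most $L^C$ indices have $\rho_i=1$. For dyadic $r\le1$, consider the indices with $r/2\le\rho_i<r$. Their disjoint discs have area at least $cr^2$. By (4), each point therefore lies in at most $CL$ of the balls $B(z_i,2r)$. By (7) and (8), there are at most $L^C$ such indices. Only $CL^2$ scales occur, so the whole cover has at most $L^C$ discs.

*Step 4: chaining.* Let $I=\int_{Z\cap B(5L)}|\nabla\psi|^2$, and let $\psi_i$ be the mean of $\psi$ on $\Gamma(z_i)$. The Poincaré inequality on a disc gives $\int_{\Gamma(z_i)}|\psi-\psi_i|^2\le C\rho_i^2I$.

If $\mathbb D_i$ meets $\mathbb D_j$, then $39/41\le\rho_j/\rho_i\le41/39$ and $\mathbb D_j\subset\Gamma(z_i)\cap\Gamma(z_j)$. Since $\mathbb D_j$ has area at least $c\rho_j^2$, we get $|\psi_i-\psi_j|\le C\sqrt I$, regardless of the radii. By Step 1, any two discs meeting $B(L)$ are joined by a chain of at most $L^C$ overlapping discs. Summing over the cover gives the inequality with one of the $\psi_i$ in place of $\bar\psi$. Replacing it by $\bar\psi$ only decreases the left side. ∎

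### A.7 Proof of Theorem 10

Take $L$ large enough that $\log(1+2R)\le L$. The constants below then do not depend on $a$. We normalize $G$ by $-\Delta_ZG(x,\cdot)=\delta_x$.

*Step 1: truncation.* We have $\Delta_Z|z|^2=4$, and $\log|z-x|$ is subharmonic on $Z$. Hence

$$\int_ZG(x,\cdot)=\frac{R^2-|x|^2}4,\qquad G(x,z)\le\frac1{2\pi}\log\frac{2R}{|z-x|}.\tag{9}$$

Fix $x\in Z\cap B(L)$. Let $v=\min(G(x,\cdot),T)$ with $T=\frac1{2\pi}\log2R$. Then $-\Delta_Zv$ is a probability measure $\mu$ supported in $\overline{B(x,1)}$. Put $\psi=(v+R^{-3})^{1/2}$. The flux of $G(x,\cdot)$ through almost every positive level set is one. The coarea formula, (4) and (9) give

$$\int_Z|\nabla\psi|^2=\frac14\int_0^T\frac{dt}{t+R^{-3}}\le CL,\qquad\int_{Z\cap B(R)}\psi^2\le CR^2.$$

*Step 2: extension to $\mathbb R^4$.* Let $\chi_q$, for $q\in\frac L{100}\mathbb Z^4$, be a smooth partition of unity with bounded first and second derivatives, with $\chi_q$ supported in $Q_q=B(q,L/50)$. For $|q|\le3R/4$, let $\psi_q$ be the mean of $\psi$ on $Z\cap B(q,L)$, and let $I_q=\int_{Z\cap B(q,5L)}|\nabla\psi|^2$. Define

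$$\tilde v=\sum_{|q|\le 3R/4}\psi_q^2\,\chi_q.$$

By (4), $Z\cap B(q,L/2)$ has area at least one. Bounded overlap gives $\sum\psi_q^2\le CR^2$ and $\sum I_q\le CL$. Lemma 9, applied to $F_q$, gives $\int_{Z\cap B(q,L)}|\psi-\psi_q|^2\le L^CI_q$. It follows that $|\psi_q-\psi_{q'}|^2\le L^C(I_q+I_{q'})$ whenever $Q_q$ meets $Q_{q'}$. Factoring differences of squares and applying Cauchy–Schwarz, we obtain

$$\int_{Z\cap B(2R/3)}|v-\tilde v|+\sum_q\sup_{Q_q}\big(|\nabla\tilde v|+|\nabla^2\tilde v|\big)\le L^CR,\qquad\sum_q\sup_{Q_q}\tilde v\le CR^2.\tag{10}$$

The sums here run over the $Q_q$ that meet $B(2R/3)$.

*Step 3: $\tilde v$ is rarely small.* The Euclidean Green function of $B(R/2)\subset\mathbb R^4$ is at least $c_1R^{-2}$ between points of $B(R/4)$. Let

$$E=\{z\in B(R/4):\tilde v(z)<c_1R^{-2}\}.$$

Let $\varphi_0$ be the Green potential of $1_E$ in $B(R/2)$, extended by zero. Then $0\le\varphi_0\le R^2$ and $-\Delta\varphi_0\le1_E$ in the sense of distributions. Put $\varphi=\varphi_0*\zeta$, where $\zeta$ is a nonnegative radial mollifier of radius $s=R^{2/3}$. Then $\varphi$ is supported in $B(2R/3)$, and

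$$-\Delta\varphi\le1_E*\zeta,\qquad|\nabla^k\varphi|\le CR^2s^{-k}\ \ (k\le4),\qquad\int\varphi\,d\mu\ge c_1|E|R^{-2}.$$

On a complex curve, $\Delta_Z\varphi=4\sum\partial_j\bar\partial_k\varphi\;\mathbf t_j\bar{\mathbf t}_k$. Apply (3) with $A_{jk}=4\tilde v\,\partial_j\bar\partial_k\varphi$, whose trace is $\tilde v\Delta\varphi$. By (10) and the bound on $U$, the error is at most $L^C(R^3s^{-2}+R^4s^{-4})\le L^CR^{5/3}$. Replacing $v$ by $\tilde v$ on $Z$ also costs at most $L^CR^{5/3}$. Therefore

$$c_1|E|R^{-2}\le-\int_Zv\,\Delta_Z\varphi\le\frac1\pi\int\tilde v\,(1_E*\zeta)+L^CR^{5/3}\le\frac1\pi\int_E\tilde v+L^CR^{5/3}.$$

The last inequality uses $s\int_{B(R/2)}|\nabla\tilde v|\le L^CR^{5/3}$. Since $\int_E\tilde v\le c_1|E|R^{-2}$, we conclude that $|E|\le L^CR^{11/3}$.

*Step 4: back to the curve.* Call a ball $Q_q$ that meets $B(R/5)$ bad if $\tilde v<c_1R^{-2}/2$ somewhere on it. Either it is contained in $E$, or $\tilde v$ oscillates on it by at least $c_1R^{-2}/2$. By Step 3 and (10), there are at most $L^CR^{11/3}$ bad balls. Each contains area at most $L^C$ of $Z$.

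On the other balls, (10) and Markov's inequality give $v\ge c_1R^{-2}/4$ outside a set of area $L^CR^3$. So $G(x,\cdot)\ge c_1R^{-2}/4$ on $Z\cap B(R/5)$ outside a set of area $L^CR^{11/3}$. The same holds for $y$.

Choose $a$ so large that this exceptional area is $o(R^4)$. By (4), both bounds then hold on a set $Y\subset Z\cap B(R/5)$ of area at least $cR^4$. The potential $P=\int_YG(\cdot,z)\,dz$ is at most $R^2/4$ by (9). It is harmonic off $\overline Y$ and vanishes on the boundary. The maximum principle gives $G(x,\cdot)\ge c_1R^{-4}P$. Since $P(y)\ge cR^2$, the theorem follows. ∎

### A.8 Proof of Theorem 11

By Sard's theorem, choose $R\in[S,2S]$ with $Z$ transverse to $\partial B(R)$. Let $x_1,\dots,x_n$ be the given points, and set

$$P(z)=\sum_iM(x_i)\prod_{j\ne i}\frac{\langle z-x_j,\,x_i-x_j\rangle}{|x_i-x_j|^2}.$$

This holomorphic polynomial agrees with $M$ at each $x_i$. On $B(R)$ it satisfies $|P|\le ne^{-S^6}(4Se^L)^n\le e^{-2S}$.

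Since $M-P$ vanishes at each $x_i$, the function $\log|M-P|+2\pi\sum_iG(x_i,\cdot)$ extends subharmonically across these points. It is at most $3S^2$ on the boundary of $Z\cap B(R)$. By the maximum principle and Theorem 10,

$$|M-P|\le\exp(3S^2-cnS^{-2})\le e^{-2S}\quad\text{on }Z\cap B(L).$$

Adding the two bounds proves the theorem. ∎

### A.9 Proof of Theorem 12

Assume the events of Appendix A.1 in all subspaces. While some subspace is not settled, some point has $2p^k_{x,+}p^k_{x,-}\ge3/8$ there. Under either strategy, the selected point therefore satisfies

$$\sum_{y\in\{\pm\}^K}p_{x,y}^2=\prod_k(1-2p^k_{x,+}p^k_{x,-})\le e^{-3/8}.$$

So every answer multiplies the mass of the product version space by at most $e^{-3/16}$. Lemma 5 bounds each factor of this mass from below, which gives the number of queries. At the end, part 2 of Theorem 3 applies in every subspace. ∎

### A.10 Proof of Theorem 13

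Let $\mathcal G$ be the set of functions that are $(\log N)$-Lipschitz on $\Omega$, with maximum at least $1/\log N$ and minimum at most $-1/\log N$. The probability that $f$ takes both signs but lies outside $\mathcal G$ tends to zero.

Fix an output $\hat h$ that succeeds for some member of $\mathcal G$. Then $\hat h$ is positive on one ball in $\Omega$ of radius $r=c/\log^2N$ and negative on another. Rotate coordinates so that the last axis is parallel to the line through their centers. For $k\le\log N$, join the balls by $k^{d-1}$ parallel segments whose other coordinates form a product grid of spacing $r/(k\sqrt d)$.

Each segment contains a point $z_i$ in the closures of both $\{\hat h=+\}$ and $\{\hat h=-\}$. If $\hat h$ succeeds for a continuous $f$, then $|f(z_i)|\le\varepsilon$ for all $i$.

Multiply the tensor Lagrange polynomials of the grid by $e^{-|x|^2/2}$. They have degree less than $dk$ and coefficients at most $(Ck/r)^{dk}$. So any unit vector of values at the $z_i$ is interpolated by a function of norm at most $\exp(Ck\log\log N)$. The covariance of $(f(z_i))$ is therefore at least $\sigma^2\exp(-Ck\log\log N)I$. With $k=\lfloor c\log N/\log\log N\rfloor$,

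$$\mathbb P(\hat h\text{ succeeds})\le\big(\varepsilon\,\sigma^{-1}e^{Ck\log\log N}\big)^{k^{d-1}}\le\varepsilon^{k^{d-1}/2}.$$

Once its randomness is fixed, a learner with $n$ queries has at most $4N^22^n$ outputs. A union bound over them proves the theorem. ∎

### A.11 Proof of Theorem 14

Choose $t$ uniformly in $[\frac12,\frac34]^d$, and let

$$f_0(x)=c_0\,x_1\big(|x-t|^2-w^2\big)e^{-|x|^2/2},$$

with $c_0$ small enough that $\|f_0\|\le1$. By averaging, it suffices to treat deterministic learners for this random choice of $t$.

*Case 1.* Let $\mathcal E$ be the event that the bias $b$ of $g$ and the $C^1(\Omega)$ norm of $g-b$ are bounded by a constant, chosen so that $\mathbb P(\mathcal E)\ge0.9$. Let $w=C_1\sqrt\sigma$ with $C_1$ large. For small $\sigma$, the following hold on $\mathcal E$:

- The seeds have constant margin.
- The function $f$ has a unique zero $z$ in $[-1,\frac13]$, and $|z|\le C\sigma$.
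- We have $f(t)\le-\sigma$, and $f(x)\ge\sigma$ whenever $x\ge\frac13$ and $|x-t|\ge2w$.

Given $t$ and $g-b$, the equation $f(z)=0$ expresses $\sigma b$ as a $C$-Lipschitz function of $z$. So, given $t$, the law of $z$ restricted to $\mathcal E$ has density at most $C/\sigma$.

Fix $z$ and run the learner with $n$ queries on the labels $\operatorname{sign}(x-z)$. Unless $t$ is within $2w$ of one of these queries, the real run is identical. Since $\sigma\ge\varepsilon$, any two values of $t$ for which the same output succeeds differ by less than $2w$. Success therefore requires $t$ to lie in a set that is determined by $z$ and has measure at most $4w(n+1)$.

Integrating over $|z|\le C\sigma$ gives $\mathbb P(\mathcal E\text{ and success})\le C(n+1)w\le0.1$.

*Case 2.* Take $w=C_1\sqrt\varepsilon$. The seeds have constant margin, and the labels equal $\operatorname{sign}x_1$ outside the ball of radius $w$ about $t$. Also $f(t)\le-\varepsilon$, while $f(x)\ge\varepsilon$ for $x\in[\frac12,\frac34]^d$ with $|x-t|\ge2w$. The same comparison of runs bounds the success probability by $C(n+1)w^d\le C(n+1)N^{-1/6}\le1/4$. ∎

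## References

M. Ancona and D. Gayet. Lower bound for the Cheeger constant of random complex curves. arXiv:2503.01489, 2025.

M.-F. Balcan, S. Hanneke, and J. W. Vaughan. The true sample complexity of active learning. *Machine Learning*, 80, 2010.

O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu. Active learning polynomial threshold functions. In *NeurIPS*, 2022.

G. Binyamini and D. Novikov. The Pila–Wilkie theorem for subanalytic families: a complex analytic approach. *Compositio Mathematica*, 153, 2017.

V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

R. Castro and R. Nowak. Minimax bounds for active learning. *IEEE Transactions on Information Theory*, 54, 2008.

E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

S. R. Curtis, S. Shitz, and A. V. Oppenheim. Reconstruction of nonperiodic two-dimensional signals from zero crossings. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 35, 1987.

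G. Dasarathy, R. Nowak, and X. Zhu. S²: An efficient graph based active learning algorithm with application to nonparametric classification. In *COLT*, 2015.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS 17*, 2005.

L. Di Palma, Y. Diao, and A. Liu. Efficient version space algorithms for "human-in-the-loop" model development. Manuscript, 2020.

S. K. Donaldson. Symplectic submanifolds and almost-complex geometry. *Journal of Differential Geometry*, 44, 1996.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Query by committee made real. In *NIPS 18*, 2006.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

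A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *Journal of Machine Learning Research*, 14, 2013.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis*, 116, 1993.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30, 2007.

S. Mussmann and P. Liang. Generalized binary search for split-neighborly problems. In *AISTATS*, 2018.

R. Nowak. The geometry of generalized binary search. *IEEE Transactions on Information Theory*, 57, 2011.

H. Schütze, E. Velipasaoglu, and J. Pedersen. Performance thresholding in practical text classification. In *CIKM*, 2006.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

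G. Wang and S. Dughmi. On the sample complexity of active learning with membership queries. arXiv:2609.27241, 2026.

L. Wang. Smoothness, disagreement coefficient, and the label complexity of agnostic active learning. *Journal of Machine Learning Research*, 12, 2011.

A. Zakhor and A. V. Oppenheim. Reconstruction of two-dimensional signals from level crossings. *Proceedings of the IEEE*, 78, 1990.
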